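# Zeros of the Partition Function and the Optimal Cost of Sampling with Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

Stochastic gradient Langevin methods can absorb gradient noise into the noise that they have to inject anyway. If the absorption is perfect, an $\alpha$-strongly log-concave density on $\mathbb R^d$ is sampled to total variation error $\delta$ with about $\frac{\sigma^2}{2\alpha}\log(\sqrt d/\delta)$ stochastic gradients, where $\sigma^2$ is the largest directional variance of the noise. We prove that no algorithm improves on this by more than a constant factor, and that the factor is at most nine on a sufficiently large class of targets. The logarithm is therefore a cost of information, in both the dimension and the accuracy. We also attain this cost, up to an additive term that is negligible for large noise, when the noise has an arbitrary unknown light-tailed law. The obstruction comes from the complex zeros of the partition function. For a Gaussian location model with any non-Gaussian log-concave product prior we find the optimal cost over all algorithms exactly. It is asymptotic to $\frac{\sigma^2}{2\Delta}\log(\sqrt d/\delta)$, where $\Delta$ is the squared distance from these zeros to the real axis.

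## 1 Introduction

A density $\pi\propto e^{-f}$ on $\mathbb R^d$ is commonly sampled with the Euler discretisation of the Langevin diffusion,
$$x_{j+1}=x_j-h\nabla f(x_j)+\sqrt{2h}\,\xi_j ,\tag{1}$$
where the $\xi_j$ are standard Gaussian vectors. Stochastic gradient Langevin dynamics (SGLD) [22] replaces $\nabla f$ by an average of unbiased estimates. Vollmer, Zygalakis and Teh [21] computed the resulting bias. They proposed the modified SGLD (mSGLD), which subtracts the covariance of the gradient error from that of the injected noise and so removes the extra bias to first order in $h$. They then minimised the number of gradient evaluations at a given accuracy, for three algorithms and a Gaussian toy model. This article treats the corresponding problem for drawing one sample, over all algorithms and for non-Gaussian targets.

The idea behind the mSGLD suggests a benchmark. Suppose that one gradient estimate has covariance at most $\sigma^2I$. The subtraction is possible once the batch has size $\sigma^2h/2$, so a unit of diffusion time costs $\sigma^2/2$ evaluations. If $f$ is $\alpha$-strongly convex, the diffusion reaches total variation error $\delta$ in a time of about $\alpha^{-1}\log(\sqrt d/\delta)$. The benchmark is thus
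$$Q_{\rm L}=\frac{\sigma^2}{2\alpha}\log\frac{\sqrt d}{\delta}.\tag{2}$$

It is not obvious that (2) is either necessary or attainable. A Gaussian target with known covariance can be sampled exactly with $\lceil\sigma^2/\alpha\rceil$ evaluations when the noise is Gaussian, so the logarithm might be a defect of Markov chains. In the other direction, the mSGLD retains a bias from the discretisation and from the higher moments of the noise. The later analyses of covariance correction [12, 24] also give errors that are only polynomially small.

The best high-accuracy result known to us is that of Chen, Chewi, Daskalakis and Rakhlin [8]. If the Euclidean norm of the noise has sub-exponential scale $B$, their sampler uses $\tilde O((\kappa\sqrt d+B^2/\alpha)\operatorname{polylog}(1/\delta))$ evaluations, where $\kappa$ is the condition number. For isotropic noise, $B^2$ is of order at least $d\sigma^2$. The lower bounds for light-tailed noise in [7, 8] are of order $\sigma^2/\alpha$, or of order $\sigma/\sqrt\alpha$ times a power of a logarithm, and they do not grow with $d$. The bounds of order $\log d$ for exact gradients [11] do not grow with $\sigma$. Tight results are available for noise that has only a finite variance [8, 16], where rare outliers force a cost proportional to $1/\delta$.

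We prove three results.

1. **The logarithm is necessary** (Theorem 4.3). For every $\kappa>1$, every algorithm needs at least $c_\kappa Q_{\rm L}$ evaluations. This holds even for Gaussian noise, product targets and a known mode. If the permitted condition number and distance to the mode exceed absolute constants, at least $Q_{\rm L}/9$ evaluations are needed.

2. **The benchmark is attained** (Theorem 5.3). For noise of unknown law, $(1+\varepsilon)Q_{\rm L}+O(\sigma^2/\alpha)$ evaluations suffice, up to an additive term that is only linear in $B$, apart from logarithms. For large isotropic noise this improves on [8] by a factor of order at least $d$. Together with the first result, it determines the complexity in that regime up to a constant factor.

3. **In a non-Gaussian toy model the cost can be found exactly** (Theorem 2.1). It is (2) with $\alpha$ replaced by the squared distance $\Delta$ from the real axis to the zeros of the partition function.

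Zeros of partition functions go back to Yang and Lee [23], and their absence underlies many approximate counting algorithms [5]. Two earlier ideas are closer to our lower bound. Nacu and Peres [15] showed that a function of a coin's bias can be simulated quickly exactly when it is analytic. Polyanskiy, Suresh and Wu [18] combined duality with the three-lines theorem to obtain sharp minimax rates in population recovery. The sources of the other ingredients are given where they are used.

Section 2 introduces the toy model, and Section 3 fixes the general setting and reviews standard tools. Section 4 proves the lower bounds. Section 5 extends the mSGLD to all orders and builds the sampler. Section 6 returns to the toy model and constructs its optimal algorithm. Section 7 concludes, and the appendix proves a lemma on random weights.

## 2 A Toy Model with a Non-Gaussian Prior

In the toy model of [21], the data enter the log-posterior through a linear term, and subsampling adds noise to the coefficient of that term. We keep this structure, take the noise to be Gaussian, and allow a general log-concave prior.

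Let $V:\mathbb R^k\to\mathbb R$ be a known, differentiable, $\alpha$-strongly convex function, and put
$$Z(z)=\int e^{z\cdot x-V(x)}dx\quad(z\in\mathbb C^k),\qquad p_z(x)=\frac{e^{z\cdot x-V(x)}}{Z(z)} .$$
The target is $p_{z_1}\otimes\dots\otimes p_{z_n}$ in dimension $d=nk$, with unknown $z=(z_1,\dots,z_n)\in\mathbb R^d$.

A gradient observed with $\mathcal N(0,\sigma^2I)$ noise is equivalent to a draw from $\mathcal N(z,\sigma^2I)$. By sufficiency, $Q$ evaluations are equivalent to one observation
$$Y\sim\mathcal N(z,I/T),\qquad T=Q/\sigma^2 .$$
Let $T^*(n,\delta)$ be the infimum of those $T$ for which some Markov kernel, applied to $Y$, gives an output within total variation distance $\delta$ of the target for every $z$. Up to rounding, the optimal number of evaluations is $\sigma^2T^*(n,\delta)$.

If $V(x)=\frac12x^\top Ax$ and $T\ge1/\alpha$, then
$$A^{-1}Y_i+(A^{-1}-A^{-2}/T)^{1/2}\xi_i$$
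has exactly the law $p_{z_i}$. The cost is then bounded uniformly in the dimension and the accuracy. No other prior behaves in this way. Define
$$\Delta=\inf\{|\operatorname{Im}z|^2:\ z\in\mathbb C^k,\ Z(z)=0\}.$$

**Theorem 2.1.** *Suppose that $V$ is not a quadratic polynomial. Then $2\alpha\le\Delta<\infty$. For every fixed $\delta_0<1$,*
$$T^*(n,\delta)=\frac{1+o(1)}{2\Delta}\,\log\frac{\sqrt n}{\delta}\qquad\text{as }\ \frac{\sqrt n}{\delta}\to\infty,\quad 0<\delta\le\delta_0 .$$

For $n=1$ the theorem says that the smallest possible error is $\exp(-(2\Delta+o(1))Q/\sigma^2)$. For $n\to\infty$ it gives a cutoff that holds for all algorithms at once: the optimal error drops from nearly one to nearly zero at $Q=\sigma^2\log n/(4\Delta)$. The lower bound is proved in Section 4 and the upper bound in Section 6.

## 3 Setting and Review of Standard Tools

### 3.1 Targets and oracles

Let $\mathcal F(d,\alpha,\kappa,R)$ be the class of $C^2$ functions $f$ on $\mathbb R^d$ with $\alpha I\preceq\nabla^2f\preceq\kappa\alpha I$ and with minimiser $x^*$ satisfying $|x^*|\le R\sqrt{d/\alpha}$.

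**Assumption 3.1.** A query at $x$ returns $\hat g(x)=\nabla f(x)+H$. Given the past, the law of $H$ depends only on $x$, and
$$\mathbb EH=0,\qquad\operatorname{Cov}H\preceq\sigma^2I,\qquad\mathbb Ee^{|H|/B}\le2 .$$

The *Gaussian oracle* $H\sim\mathcal N(0,\sigma^2I)$ satisfies this with $B=2\sigma\sqrt d$.

An algorithm knows the parameters, may be randomised and adaptive, and may compute freely between queries. It has *budget* $Q$ if it makes at most $Q$ queries on every run. It has *error* $\delta$ if the law of its output is within total variation distance $\delta$ of $\pi$ for every admissible target and oracle.

Rescaling $x$ by $\sqrt\alpha$ reduces everything to $\alpha=1$ and divides $\sigma$ and $B$ by $\sqrt\alpha$. Throughout, $\xi$ is a standard Gaussian of the appropriate dimension, and the constants $c,C>0$ may change from line to line.

### 3.2 Tools

We use three facts from complex analysis [19].

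* *Three lines.* If $D$ is holomorphic and bounded on $0\le\operatorname{Im}z\le2y$, then $|D(iy)|^2\le\sup_{\operatorname{Im}z=0}|D|\cdot\sup_{\operatorname{Im}z=2y}|D|$.
* *Two constants.* Let an open disc $U$ contain a compact real interval $\mathcal I$ of positive length and a point $z_0\notin\mathcal I$. There is $\varpi\in(0,1)$ such that $|D(z_0)|\le(\sup_{\mathcal I}|D|)^\varpi(\sup_U|D|)^{1-\varpi}$ for all entire $D$.
* *Hadamard.* A zero-free entire function of order at most $\rho$ is the exponential of a polynomial of degree at most $\rho$.

Let $X$ be $\alpha$-strongly log-concave on $\mathbb R^d$ with mode $x^*$. Then $\operatorname{Cov}X\preceq I/\alpha$, and for every $1$-Lipschitz $g$ and real $s$,
$$\mathbb Ee^{s(g(X)-\mathbb Eg(X))}\le e^{s^2/2\alpha};\tag{3}$$
see [4]. Integration by parts also gives $\mathbb E|X-x^*|^2\le d/\alpha$.

Besides the inequalities of Hoeffding and Bernstein, we use the following two bounds. The average of $n$ independent centred vectors of norm at most $B$ has norm greater than $u$ with probability at most $2e^{-nu^2/2B^2}$ [17]. For i.i.d. $d\times d$ matrices with $0\preceq A_j\preceq rI$ and $\theta>0$,
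$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_{j\le J}A_j\Big)\le d\Big(1+\|\mathbb EA_1\|\,\frac{e^{\theta r}-1}{r}\Big)^J ;\tag{4}$$
see [1].

## 4 Lower Bounds for All Algorithms

Let $\mu$ be a strongly log-concave probability measure on $\mathbb R^k$, and let $g:\mathbb R^k\to\mathbb R$ be $1$-Lipschitz. In this section $z$ is a scalar, and
$$Z_g(z)=\int e^{zg}d\mu,\qquad \mu_z=e^{zg}\mu/Z_g(z).$$
By (3), $Z_g$ is entire and $Z_g(x)\le Ce^{Cx^2}$ for real $x$. We assume that $Z_g$ has a zero $z_0=x_0+iy_0$. Zeros are non-real and come in conjugate pairs, so we take $y_0>0$.

### 4.1 A single block

Consider the test function $\phi=e^{-iy_0g}$, which has modulus one. Its expectation under $\mu_z$ is
$$F(z)=\frac{Z_g(z-iy_0)}{Z_g(z)} ,$$
and this function has a pole at $z_0$. The expectation of $\phi$ under the output of a kernel applied to $Y\sim\mathcal N(z,1/T)$ has the form
$$G_\chi(z)=\mathbb E\,\chi(z+\xi/\sqrt T),\qquad\chi:\mathbb R\to\mathbb C,\quad|\chi|\le1 ,$$
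and this function is entire. For a compact interval $\mathcal I$ of positive length, we measure the mismatch by
$$\delta_1(T)=\inf_{|\chi|\le1}\ \sup_{z\in\mathcal I}|F(z)-G_\chi(z)| .$$
Since noise can always be added to $Y$, the function $\delta_1$ is non-increasing.

**Lemma 4.1.**

*(a) For every $\mathcal I$ there are $c,C$ such that $\delta_1(T)\ge ce^{-CT}$ for all $T>0$.*

*(b) For every $\varepsilon>0$ there are $\mathcal I$ and $c$ such that $\delta_1(T)\ge ce^{-2(1+\varepsilon)y_0^2T}$ for all $T>0$.*

*Proof.* Fix $\chi$ and let $\epsilon_\chi=\sup_{\mathcal I}|F-G_\chi|$. Writing $G_\chi$ as an integral against the Gaussian density gives $|G_\chi(x+iy)|\le e^{Ty^2/2}$. Hence the entire function
$$D(z)=Z_g(z-iy_0)-Z_g(z)G_\chi(z)$$
satisfies
$$D(z_0)=Z_g(x_0),\qquad|D(x)|\le\epsilon_\chi Z_g(x)\ \ (x\in\mathcal I),\qquad|D(x+iy)|\le2Z_g(x)e^{Ty^2/2}.$$
The two-constants theorem gives $Z_g(x_0)\le(C\epsilon_\chi)^\varpi(Ce^{CT})^{1-\varpi}$. This proves (a).

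For (b), replace $\mu$ by $\mu_{x_0}$, so that $x_0=0$, and take $\mathcal I=[-r,r]$. Put $\tilde D(z)=D(z)e^{-(C+\varepsilon T/2)z^2}$, with $C$ from the growth bound on $Z_g$. This function is bounded on the strip $0\le\operatorname{Im}z\le2y_0$, and $|\tilde D(iy_0)|\ge1$. On the two boundary lines,
$$\sup_{\operatorname{Im}z=0}|\tilde D|\le C\max\{\epsilon_\chi,e^{-\varepsilon r^2T/2}\},\qquad\sup_{\operatorname{Im}z=2y_0}|\tilde D|\le Ce^{2(1+\varepsilon)y_0^2T}.$$
The three-lines theorem gives
$$\max\{\epsilon_\chi,e^{-\varepsilon r^2T/2}\}\ge ce^{-2(1+\varepsilon)y_0^2T}.$$
Choose $r$ with $\varepsilon r^2/2>2(1+\varepsilon)y_0^2$. The claim follows for large $T$, and then for all $T$ by monotonicity. ∎

### 4.2 Many blocks

A small error for a product target does not directly imply a much smaller error in each block, because an algorithm may correlate its errors. The next lemma shows that such correlations gain almost nothing.

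**Lemma 4.2.** *Suppose that a kernel applied to $Y\sim\mathcal N(z,I_n/T)$ gives an output within $\delta\le\delta_0<1$ of $\mu_{z_1}\otimes\dots\otimes\mu_{z_n}$ for every $z\in\mathcal I^n$. Then, with $C$ depending only on $\delta_0$,*
$$\sqrt n\,\delta_1(T)\le C\delta\sqrt{\log(e/\delta)} .$$

*Proof.* The functions $G_\chi$ form a convex subset of $C(\mathcal I;\mathbb C)$ at distance $\delta_1(T)$ from $F$. By the Hahn–Banach theorem there are a probability measure $\varrho$ on $\mathcal I$ and a function $\psi$ with $|\psi|=1$ such that
$$s_1:=\operatorname{Re}\int\psi F\,d\varrho\ \ge\ s_0+\delta_1(T),\qquad s_0:=\sup_\chi\operatorname{Re}\int\psi G_\chi\,d\varrho .$$
Draw the $z_i$ independently from $\varrho$, and put $m(Y_i)=\mathbb E[\psi(z_i)\mid Y_i]$. Optimising over $\chi$ shows that $s_0=\mathbb E|m(Y_1)|$. For an output $X=(X_1,\dots,X_n)$ define
$$U=\frac1{\sqrt n}\sum_{i}\big(\operatorname{Re}[\psi(z_i)\phi(X_i)]-s_0\big),\qquad a=\sqrt n(s_1-s_0)\ge\sqrt n\,\delta_1(T).$$
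We compare the law of $U$ when $X$ is an exact sample with its law when $X$ comes from the kernel. These two laws are within $\delta$ of each other.

For an exact sample the summands are independent. Hoeffding's inequality bounds each tail of the centred variable $U-a$ at level $u$ by $e^{-u^2/2}$.

For the kernel we have $U\le U'$, where
$$U'=\frac1{\sqrt n}\sum_i\operatorname{Re}\big[(\psi(z_i)-m(Y_i))\phi(X_i)\big]+\frac1{\sqrt n}\sum_i\big(|m(Y_i)|-s_0\big).$$
Given $(Y,X)$, the $z_i$ are independent with laws $\varrho(\cdot\mid Y_i)$. The first sum therefore has conditionally independent centred terms. The second has independent centred terms. Thus $\mathbb EU'=0$, and each tail of $U'$ at level $u$ is at most $2e^{-u^2/8}$.

The event $\{U>a/2\}$ now gives $\delta\ge1-3e^{-a^2/32}$. So $a$ is bounded in terms of $\delta_0$, which settles the case $\delta>1/2$.

If $\delta\le1/2$, the same inequality gives $a\le8$. Clip $U$ to $[-u,u]$, where $u\ge16$. The clipped variable has mean at least $a-Ce^{-u^2/8}$ for an exact sample, and at most $Ce^{-u^2/8}$ for the kernel. Hence $a\le2u\delta+Ce^{-u^2/8}$. Take $u=16+\sqrt{8\log(1/\delta)}$. ∎

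*Proof of the lower bound in Theorem 2.1.* For real $x,y$, the ratio $|Z(x+iy)|/Z(x)$ is the modulus of the characteristic function of $p_x$. It is therefore at least $1-|y|^2/2\alpha$, and $\Delta\ge2\alpha$.

If $Z$ had no zeros, then (3) and Hadamard's theorem would make every one-dimensional marginal of $p_0$ Gaussian, and $V$ would be quadratic. So $\Delta<\infty$.

Choose a zero $x+iy_0v$ with $x$ real, $v$ a real unit vector and $y_0^2\le(1+\varepsilon)\Delta$. Restrict each $z_i$ to the line $x+\mathbb Rv$. The components of $Y_i$ orthogonal to $v$ then have a known law, and we are in the setting above with $\mu=p_x$ and $g(\cdot)=\langle v,\cdot\rangle$. Lemmas 4.1(b) and 4.2 give
$$2(1+\varepsilon)^2\Delta\,T\ge\log\frac{\sqrt n}\delta-\frac12\log\log\frac e\delta-C .$$
Since $\varepsilon$ is arbitrary, the bound follows. ∎

### 4.3 General strongly log-concave targets

**Theorem 4.3.** *For every $\kappa>1$ there are $c_\kappa,C_\kappa>0$ with the following property. Let $R\ge0$, $\delta\le9/10$ and $\sqrt d/\delta\ge C_\kappa$. Every algorithm with budget $Q$ and error $\delta$ on $\mathcal F(d,\alpha,\kappa,R)$ for the Gaussian oracle satisfies*
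$$Q\ge c_\kappa\,\frac{\sigma^2}{2\alpha}\log\frac{\sqrt d}\delta .$$
*There are absolute constants $\kappa_0,R_0$ such that $c_\kappa$ may be replaced by $1/9$ when $\kappa\ge\kappa_0$ and $R\ge R_0$.*

*Proof.* Let $\alpha=1$. Consider $f(x)=\sum_{i\le d}\big(V(x_i)-z_ig(x_i)\big)$, where $V$ and $g$ are known and $|g'|\le1$. Given a fresh $\tilde Y\sim\mathcal N(z,\sigma^2I)$, a query at any $x$ can be answered with the correct law by returning
$$V'(x_i)-g'(x_i)\tilde Y_i+\sigma\sqrt{1-g'(x_i)^2}\,\xi_i,\qquad i\le d .$$
By sufficiency, any adaptive algorithm with $Q\le T\sigma^2$ is therefore reproduced by a kernel applied to $Y\sim\mathcal N(z,I/T)$. Lemmas 4.1 and 4.2 apply with $n=d$, and it remains to choose $V$ and $g$.

For the first claim, take $V(x)=(1+\kappa)x^2/4$, $g=\cos$ and $\mathcal I=[-\frac{\kappa-1}2,\frac{\kappa-1}2]$. Then $f\in\mathcal F(d,1,\kappa,0)$. The function $Z_g$ has order at most one. If it had no zeros it would equal $e^{bz}$, and $\cos x$ would be constant $\mu$-almost surely. So it has a zero, and Lemma 4.1(a) applies.

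For the second claim, observe that
$$\int_0^{\pi/2}\cos(3x)e^{-x^2/2}dx\le\frac13-\frac23e^{-5\pi^2/72}<0 .$$
Here the positive part, on $[0,\pi/6]$, is at most $1/3$. On $[\pi/6,\pi/2]$ the weight $|\cos3x|$ has mass $2/3$, mean $\pi/3$ and variance at most $\pi^2/36$, and we have applied Jensen's inequality.

Let $V(x)=x^2/2+KV_0(x)$, where $V_0$ is an even convex $C^2$ function with bounded second derivative that vanishes exactly on $[-\pi/2,\pi/2]$. For a large fixed $K$, the characteristic function of $\mu\propto e^{-V}$ is negative at $3$. It is real, so it vanishes at some $y_0\in(0,3)$. Apply Lemma 4.1(b) with $g(x)=x$ and $(1+\varepsilon)y_0^2<9$, obtaining $\mathcal I=[-r,r]$. We may take $\kappa_0=\sup V''$ and $R_0=r$. ∎

**Remark 4.4.** The factor $\log d$ is also necessary for the expected number of queries. An algorithm with error $1/2$ and expected cost $Q$, stopped after $4Q$ queries, has error at most $3/4$.

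## 5 Attaining the Langevin Cost

### 5.1 The mSGLD to all orders

The Euler step (1) uses the gradient only through a draw from $\mathcal N(\nabla f(x),2I/h)$. The mSGLD reproduces the first two moments of this draw. Two further changes reproduce its whole law: a Poisson batch size, and random weights on the terms of the batch. A related conversion, for differentiable functions of a Gaussian input, appears in [9]. Here we only have samples from an unknown law.

Write $\gamma_b$ for the density of $\mathcal N(0,b)$. The following lemma is proved in the appendix.

**Lemma 5.1.** *For $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. For every integer $q\ge4$ and $b=C_\varepsilon q^2$, there is a random pair $(w,\beta)$ with $0\le\beta\le b/2$ and $\mathbb E\beta\le1+\varepsilon$, such that the density of $w+\sqrt{b-\beta}\,\xi$ is within $Ce^{-q}$ of $\gamma_b-\gamma_b'$ in $L^1$.*

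**Proposition 5.2.** *Let $G_1,G_2,\dots$ be i.i.d. in $\mathbb R^d$ with unknown law and unknown mean $g$. Suppose that $\operatorname{Cov}G_1\preceq\sigma^2I$ and $|G_1-g|\le B$. For $s>0$ and $\varepsilon,\delta\in(0,1)$, a vector whose law is within $\delta$ of $\mathcal N(g,s^2I)$ can be produced from at most*
$$(1+\varepsilon)\frac{\sigma^2}{s^2}+C_\varepsilon\Big(1+\frac Bs\Big)\log^2\frac{e(d+B/s)}\delta$$
*of the $G_j$.*

*Proof.* We may assume $s=1$, $\sigma\le B$ and $\varepsilon\le1/10$. Let $q=\lceil C'_\varepsilon\log(e(d+B)/\delta)\rceil$ with $C'_\varepsilon$ large, and put
$$n_0=\lceil(1+B)q^2\rceil,\qquad\lambda=(1+5\varepsilon)\sigma^2+n_0 .$$
Let $\bar g$ be the average of $n_0$ samples, and draw $J\sim\operatorname{Poisson}(\lambda)$. Using $J$ fresh samples, put $v_j=(G_j-\bar g)/\lambda$. With independent pairs $(w_j,\beta_j)$ from Lemma 5.1, output
$$\bar g+\sum_{j\le J}w_jv_j+(I-S)^{1/2}\xi,\qquad S=\sum_{j\le J}\beta_jv_jv_j^\top .\tag{5}$$
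Abort if $J>(1+\varepsilon)\lambda$ or $\|S\|>1-\varepsilon$. At most $(1+7\varepsilon)\sigma^2+3n_0$ samples are used, which is the stated bound after rescaling $\varepsilon$.

*The probability of aborting.* The first condition occurs with probability at most $e^{-q}$. Except with probability $2e^{-q}$ we have $|\bar g-g|^2\le n_0/4$, and we condition on such a $\bar g$. Then
$$\lambda\,\mathbb E[\beta vv^\top]\preceq\frac{(1+\varepsilon)(\sigma^2+n_0/4)}\lambda I\preceq(1-2\varepsilon)I,\qquad b|v|^2\le r:=\frac{4C_\varepsilon}{q^2}\le\varepsilon .$$
Average (4) over $J$ and take $\theta=\varepsilon/r$. This gives $\mathbb P(\|S\|>1-\varepsilon)\le de^{-2\varepsilon^3/r}\le de^{-q}$.

*The law of the output.* Attach the terms of (5) to the points $t_j$ of a Poisson process of rate $\lambda$ on $[0,1]$, and define
$$m_t=\bar g+\sum_{t_j\le t}w_jv_j+(1-t)(g-\bar g),\qquad S_t=\sum_{t_j\le t}\beta_jv_jv_j^\top .$$
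For a measurable $\phi$ with $|\phi|\le1$, let $\Phi(m,S)=\mathbb E\phi(m+(I-S)^{1/2}\xi)$. Then $\Phi(m_0,S_0)$ is the mean of $\phi$ under $\mathcal N(g,I)$, while $\Phi(m_1,S_1)$ is its conditional mean under (5).

Let $\tau$ be the first time at which $\|S_t\|>1-\varepsilon$. Jumps of $S_t$ have norm at most $\varepsilon/2$, so $\Phi$ is still defined at $\tau$. Before $\tau$ we have $I-S\succeq bvv^\top$, so the function $u\mapsto\Phi(m+uv,S+bvv^\top)$ is defined and bounded by one. Integrating it against the two functions in Lemma 5.1 gives
$$\mathbb E_{w,\beta}\,\Phi(m+wv,S+\beta vv^\top)=\Phi(m,S)+v\cdot\nabla_m\Phi(m,S)+O(e^{-q}).$$
Since $\lambda\mathbb Ev=g-\bar g$, the gradient term cancels the continuous drift of $m_t$. Dynkin's formula yields
$$|\mathbb E\Phi(m_{\tau\wedge1},S_{\tau\wedge1})-\Phi(g,0)|\le C\lambda e^{-q}.$$
The total error is $O((\lambda+d)e^{-q})$, which is at most $\delta$ when $C'_\varepsilon$ is large. ∎

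With $w_j=\beta_j=1$, formula (5) is a covariance correction of the mSGLD type. The weights of Lemma 5.1 take these values with probability close to one. The rare exceptions cancel the higher-order errors.

### 5.2 Removing the discretisation bias

**Theorem 5.3.** *Let $\varepsilon,\delta\in(0,1)$, and put*
$$M=\kappa d^3+\kappa^2(1+R)^2,\qquad\Lambda=C_\varepsilon\log\big(2+d+\kappa+R+B/\sqrt\alpha+1/\delta\big).$$
*There is an algorithm with error $\delta$ on $\mathcal F(d,\alpha,\kappa,R)$, for every oracle satisfying Assumption 3.1, whose budget is at most*
$$(1+\varepsilon)\frac{\sigma^2}{2\alpha}\Big(\log\frac{(1+R)\sqrt d}\delta+5\Big)+\Lambda^C\Big(M+B\sqrt{M/\alpha}\Big).\tag{6}$$
*Here $C$ is absolute and $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* Let $\alpha=1$. We may assume $\sigma\le2B$. Let $\eta$ be a small absolute multiple of $\varepsilon$, and set
$$t=\frac1{\kappa d\Lambda^{10}},\qquad h=\frac1{M\Lambda^{30}},\qquad m=\lceil1/h\rceil .$$
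We take $C_\varepsilon$ so large that $\Lambda$ exceeds $\eta^{-3}$ and every other constant below that depends only on $\eta$. All step counts, batch sizes and moment bounds below are at most a fixed polynomial in $d,\kappa,R,B,\Lambda$. They are therefore at most $\delta e^{\Lambda/10}$.

Define the smoothed potential $f_t(x)=\mathbb Ef(x+\sqrt t\,\xi)$ and $\pi_t\propto e^{-f_t}$. Then
$$I\preceq\nabla^2f_t\preceq\kappa I,\qquad0\le\psi:=f_t-f\le\kappa td/2\le\eta/2 .$$
The purpose of smoothing is that $\nabla^2f_t$ can be estimated from noisy gradients. We first analyse an ideal chain and then implement it.

**Step 1: the ideal chain.** Let $P$ be the proximal sampler [10, 13] for $\pi_t$. From $x$ it draws $y=x+\sqrt h\,\xi$, and then draws the new state from
$$\nu_y(dx')\propto e^{-f_t(x')-|x'-y|^2/2h}dx'.$$
This is a two-block Gibbs sampler, so $P$ is $\pi_t$-reversible and positive semidefinite.

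The potentials of $\nu_y$ and $\nu_{y'}$ are $(1+1/h)$-strongly convex, and their gradients differ by $(y-y')/h$. Their Langevin diffusions, started together and driven by the same noise, stay within $|y-y'|/(1+h)$ of each other. Hence $\nu_y$ and $\nu_{y'}$ can be coupled within this distance almost surely. It follows that $P$ contracts Lipschitz constants by the factor $(1+h)^{-1}$. By the spectral theorem, its spectrum on centred functions lies in $[0,(1+h)^{-1}]$.

*Phase one* starts at $0$ and applies $P$ for $K_1+m$ steps, where $K_1$ is the least integer with $(1+h)^{K_1}\ge2(1+R)\sqrt d$. We claim that the resulting law $\mu$ satisfies
$$\int(d\mu/d\pi_t)^2\,d\pi_t\le2e .\tag{7}$$
The ball of radius $2(1+R)\sqrt d$ about $0$ has $\pi_t$-mass at least $1/2$. Start a second chain from $\pi_t$ conditioned on this ball. After $K_1$ coupled steps the two chains are within distance one.

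In each of the last $m$ steps, shift the Gaussian increment of the first chain towards the second by at most $1/m$, as in [2, 3]. The chains then coincide at the end. The change of measure that undoes the shifts has second moment at most $e^{1/(mh)}\le e$. The law of the second chain is at most $2\pi_t$ at all times, and (7) follows.

*Phase two* makes $K_2$ Metropolis steps. Each proposes $x'\sim P^m(x,\cdot)$ and accepts with probability
$$\exp\Big(-\eta-\frac{\psi(x)-\psi(x')}2\Big)\in[e^{-2\eta},1].\tag{8}$$
This chain is reversible for $\pi\propto e^\psi\pi_t$. Since $d\pi/d\pi_t\in[e^{-\eta},e^\eta]$, comparison with $P^m$ shows that the ratio of its Dirichlet form to the variance under $\pi$ lies in
$$\big[e^{-4\eta}(1-(1+h)^{-m}),\ e^{2\eta}\big].$$
Its norm on centred functions is therefore at most $e^{-1+C\eta}$. By (7), taking $K_2=\lceil(1+C\eta)\log(4/\delta)\rceil$ gives error at most $\delta/2$. The total number $K=K_1+m+K_2m$ of steps of $P$ satisfies
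$$Kh\le(1+C\eta)\Big(\log\frac{(1+R)\sqrt d}\delta+5\Big).\tag{9}$$

We also need a bound on the intermediate points $y$. Each of them satisfies
$$|\nabla f_t(y)|\le C\kappa(1+R)\sqrt{d\Lambda}\tag{10}$$
except with probability $Ce^{-\Lambda/2}$. For a stationary chain this follows from (3), with failure probability $Ce^{-\Lambda}$. In phase one it follows by the contractive coupling with a stationary chain. In phase two the density of the state with respect to $\pi_t$ stays bounded in $L^2$, and we apply the Cauchy–Schwarz inequality.

**Step 2: one Gaussian gradient per step.** Given $y$, let $\Gamma,\Gamma'$ be independent with law $\mathcal N(\nabla f_t(y),2I/h)$, and put
$$y'=y-h\Gamma,\qquad x=y-\tfrac h2(\Gamma+\Gamma').$$
Then $x\sim\mathcal N(y-h\nabla f_t(y),hI)$, and $y'-x\sim\mathcal N(0,hI)$ is independent of $x$. Accept the pair with probability $e^{-\eta-D(x,y)}$, where
$$D(x,y)=f_t(x)-f_t(y)-\nabla f_t(y)\cdot(x-y)\ge0 ,$$
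and repeat this *trial* until acceptance. The accepted $x$ has law $\nu_y$, and $y'$ is the next intermediate point of $P$.

Put $v=x-y$. Under (10), we have $|v|^2\le Chd\Lambda$ except with probability $e^{-\Lambda}$. In that case
$$D(x,y)\le\eta/2,\qquad|v|^4/t\le Ch\Lambda^{-18}.\tag{11}$$

**Step 3: implementation.** Say that a random vector $W$ has *scale* $b$ if $\|W-\mathbb EW\|_{L^p}\le bp^2$ for all $p\ge1$. Conditioning such a vector on $|W-\mathbb EW|\le b\Lambda^3$ has three effects. It changes the law by at most $\Lambda^{-\Lambda}$, changes the mean by at most $8b\Lambda^{-\Lambda/2}$, and multiplies the covariance bound by at most $1+\eta$. We may therefore use results for bounded variables, at an error of $O(e^{-\Lambda})$ per call.

*Gaussian gradients.* The vector $\hat g(y+\sqrt t\,\xi)$ has mean $\nabla f_t(y)$, covariance at most $(\sigma^2+\kappa)I$, and scale $C(B+\sqrt\kappa)$. Since $\kappa h\le1$, Proposition 5.2 produces $\Gamma$ with error $O(e^{-\Lambda})$ from at most
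$$(1+C\eta)\,\sigma^2h/2+\Lambda^C(1+B\sqrt h)\tag{12}$$
queries.

*Acceptance decisions.* We use the Poisson construction of [6, 8]. Let $W$ be real, with $|\mathbb EW|\le\eta/2$, variance at most $\varsigma^2$ and scale $b$. Let $\bar W$ be an average of $\lceil\Lambda^5(1+\varsigma^2+b)\rceil$ copies, clipped to $[-\eta,\eta]$. Truncation and Bernstein's inequality give $|\mathbb E\bar W-\mathbb EW|\le e^{-\Lambda}$.

Draw $J\sim\operatorname{Poisson}(2\eta)$ and accept with probability $\prod_{j\le J}(\eta-\bar W_j)/2\eta$, using independent copies $\bar W_j$. The overall acceptance probability is $e^{-\eta-\mathbb E\bar W}$.

Let $U$ be uniform on $[0,1]$. By Taylor's formula and Gaussian integration by parts,
$$\frac{1-U}{\sqrt t}\,(\xi\cdot v)\ v\cdot\big(\hat g(y+Uv+\sqrt t\,\xi)-\hat g(y+Uv)\big)$$
is unbiased for $D(x,y)$. Its variance is at most $C(\sigma^2+\kappa)|v|^4/t$, and it has scale $C(B+\sqrt\kappa)|v|^2/\sqrt t$. We fix the batch size using (11). One copy of $\bar W$ then costs at most $\sigma^2h+\Lambda^6(1+B\sqrt h)$ queries.

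Similarly,
$$\sqrt t\,\xi\cdot\big(\hat g(x+U\sqrt t\,\xi)-\hat g(x)\big)$$
is unbiased for $\psi(x)$. It has variance at most $2\sigma^2\Lambda^{-10}+1$ and scale $C(1+B)$. Half the difference of two such estimators implements (8).

**Step 4: cost and error.** A trial with $J=0$ is accepted without looking at $x$. We therefore generate $\Gamma'$ only when $J>0$, or when the state $x$ itself is needed. The latter happens $K_2+1\le\eta K$ times.

The counts $J$ are i.i.d. $\operatorname{Poisson}(2\eta)$. Except with probability $e^{-\Lambda}$, their sum over the first $\lceil(1+4\eta)K\rceil$ trials is at most $3\eta K$. These trials then contain $K$ acceptances. They use at most $(1+C\eta)K$ Gaussian gradients and $3\eta K$ copies of $\bar W$.

Except with probability $e^{-\Lambda}$, the decisions (8) use at most $2\Lambda$ copies of $\bar W$. Their total cost is then at most $\eta\sigma^2+\Lambda^7(1+B)$. By (9) and (12), the whole cost is at most (6). We stop the algorithm if this budget is reached.

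Finally, couple the implemented chain to the ideal chain trial by trial. While they agree and (10) holds, each trial and each decision (8) differs with probability $O(e^{-\Lambda})$. The outputs therefore differ with probability $O(Ke^{-\Lambda/2})\le\delta/2$. ∎

**Corollary 5.4.** *Fix $\kappa>1$, $R\ge0$ and $\varepsilon\in(0,1)$, and let $B=2\sigma\sqrt d$. Let $Q^*$ be the smallest budget of an algorithm with error $\delta\le9/10$ under Assumption 3.1. Suppose that $\sqrt d/\delta\to\infty$ and $\sigma^2/\alpha\ge dM\Lambda^{2C}$. Then*
$$c_\kappa\le\liminf\frac{Q^*}{Q_{\rm L}}\le\limsup\frac{Q^*}{Q_{\rm L}}\le1+\varepsilon .$$
*If $\kappa\ge\kappa_0$ and $R\ge R_0$, the lower constant may be taken to be $1/9$.*

*Proof.* In this regime the second term of (6) is $O(\sigma^2/\alpha)$. Combine Theorems 4.3 and 5.3. ∎

## 6 An Optimal Sampler for the Toy Model

We now prove the upper bound in Theorem 2.1. The sampler treats each block separately. It deconvolves the map $z\mapsto p_z$ up to the highest frequency that the zeros of $Z$ permit. This gives a signed kernel, as in density deconvolution [20], which we replace by its normalised positive part, as in [14]. The main point is that the kernel is still almost positive at this frequency.

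Fix $0<y<\sqrt\Delta$ and $\varepsilon\in(0,1)$. Constants may depend on $V,y,\varepsilon$, and all estimates are uniform in the real parameter.

### 6.1 Bounds in the zero-free tube

For $a\in\mathbb R^k$, let $m(a)$ be the mean of $p_a$, and put $Z_a(v)=\int e^{v\cdot(x-m(a))}p_a(x)dx$. We first show that
$$\inf\{|Z_a(ib)|:\ a,b\in\mathbb R^k,\ |b|\le y\}>0 .\tag{13}$$
By (3), the $Z_a$ form a normal family. If (13) failed, some limit $Z_\infty$ would satisfy $Z_\infty(0)=1$ and $Z_\infty(ib)=0$ with $|b|\le y$. Hurwitz's theorem on the complex line $\mathbb Cb$ would then give zeros of $Z$ whose imaginary parts converge to $b$. This contradicts $y^2<\Delta$.

Write $u=x-m(a)$. By (13) and Jensen's inequality,
$$|p_{a+v}(x)|\le Cp_{a+\operatorname{Re}v}(x)\le Cp_a(x)e^{u\cdot\operatorname{Re}v}\qquad(|\operatorname{Im}v|\le y).$$
For $A\ge1$ define the windowed Fourier transform
$$\mathcal W^A_a(x,\omega)=(2\pi)^{-k}\int_{\mathbb R^k}p_{a+v}(x)\,e^{-A|v|^2/2-i\omega\cdot v}dv .$$
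Shifting the contour by $-iy\omega/|\omega|$ gives
$$|\mathcal W_a^A(x,\omega)|\le Cp_a(x)\exp\Big(\frac{Ay^2}2+\frac{|u|^2}{2A}-y|\omega|\Big).\tag{14}$$
For real $b$ with $|b|<y$, Fourier inversion and analytic continuation give
$$\int\mathcal W_a^A(x,\omega)e^{-\omega\cdot b}d\omega=p_a(x)\,\frac{e^{ib\cdot u+A|b|^2/2}}{Z_a(ib)} .\tag{15}$$

### 6.2 The kernel

For large $T$, put
$$A=\sqrt T,\qquad T'=T+A,\qquad\theta=T/T',\qquad\Omega=2(1-\varepsilon)yT ,$$
and define the real-valued kernel
$$\mathcal K(x\mid Y)=\theta^{k/2}\int_{|\omega|\le\Omega}e^{|\omega|^2/2T'}\,\mathcal W_Y^A(x,\omega)\,d\omega .$$
The choice of $\Omega$ ensures that
$$e^{|\omega|^2/2T'-y|\omega|}\le e^{-\varepsilon y|\omega|}\qquad(|\omega|\le\Omega).\tag{16}$$

**Bias.** For $v\sim\mathcal N(v_0,I/T)$,
$$\mathbb Ee^{-A|v|^2/2-i\omega\cdot v}=\theta^{k/2}\,e^{-\theta A|v_0|^2/2-i\theta\omega\cdot v_0-|\omega|^2/2T'} .$$
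Hence, for $Y\sim\mathcal N(z,I/T)$,
$$r_z(x):=\mathbb E\,\mathcal K(x\mid Y)=\int_{|\omega|\le\theta\Omega}\mathcal W_z^{\theta A}(x,\omega)\,d\omega .$$
By (15), the integral over all $\omega$ equals $p_z(x)$. By (14),
$$|r_z(x)-p_z(x)|\le p_z(x)\,e^{|x-m(z)|^2/A}\,e^{-y\Omega+o(T)}.$$
The sub-Gaussian tails given by (3) now yield
$$\int\frac{(r_z-p_z)^2}{p_z}\le e^{-2y\Omega+o(T)}.\tag{17}$$

**Positivity.** Fix a large constant $C_1$, and suppose that $u=x-m(Y)$ satisfies $|u|\le C_1\sqrt T$. The bound (14) then reads $p_Y(x)e^{o(T)-y|\omega|}$.

Let $\zeta\sim\mathcal N(0,I/T')$, so that $e^{|\omega|^2/2T'}=\mathbb Ee^{-\omega\cdot\zeta}$. Split this expectation at $|\zeta|=y/2$ and use (15). We obtain
$$\frac{\mathcal K(x\mid Y)}{\theta^{k/2}p_Y(x)}=\mathbb E\Big[\frac{e^{i\zeta\cdot u+A|\zeta|^2/2}}{Z_Y(i\zeta)};\ |\zeta|\le\frac y2\Big]+\mathrm{Err},\tag{18}$$
where, by (16),
$$|\mathrm{Err}|\le e^{o(T)}\Big(\int_{|\omega|\le\Omega}e^{-\varepsilon y|\omega|}\,\mathbb P\big(|\zeta-\omega/T'|>\tfrac y2\big)d\omega+\int_{|\omega|>\Omega}e^{-y|\omega|/2}d\omega\Big).$$
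In the first integral, the probability is exponentially small in $T$ when $|\omega|\le yT/4$, and the other factor is exponentially small otherwise. The second integral is also exponentially small. So $\mathrm{Err}\to0$.

We have $A/T'\to0$ and $|Z_Y(i\zeta)-1|\le|\zeta|^2/2\alpha$. Together with (13), these show that the expectation in (18) equals
$$\mathbb Ee^{i\zeta\cdot u}+o(1)=e^{-|u|^2/2T'}+o(1).$$
Since $e^{-|u|^2/2T'}\ge e^{-C_1^2/2}$, the kernel is positive on $|u|\le C_1\sqrt T$ for large $T$.

**Normalisation.** By (3), (14) and (16),
$$\int_{|u|>C_1\sqrt T}|\mathcal K(x\mid Y)|\,dx\le e^{-cC_1^2T}$$
for large $T$, with $c$ independent of $C_1$. Every $p_a$ has mass one, so a Gaussian integral gives
$$\int\mathcal K(x\mid Y)dx=\mathbb P\big(\sqrt{A/\theta}\,|\xi|\le\Omega\big)=1-O(e^{-cT^{3/2}}).$$
The normalised positive part of $\mathcal K(\cdot\mid Y)$ is therefore within $Ce^{-cC_1^2T}$ of $\mathcal K(\cdot\mid Y)$ in $L^1$.

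*Proof of the upper bound in Theorem 2.1.* In each block, sample from this normalised positive part. Let $q_z$ be the resulting density, averaged over $Y$. For $C_1$ large, (17) gives
$$\int(\sqrt{q_z}-\sqrt{p_z})^2\le2\int|q_z-r_z|+2\int\frac{(r_z-p_z)^2}{p_z}\le e^{-4(1-\varepsilon)y^2T+o(T)} .$$
Squared Hellinger distances are subadditive over products. The total variation error for $n$ blocks is thus at most $\sqrt n\,e^{-2(1-\varepsilon)y^2T+o(T)}$. Letting $\varepsilon\downarrow0$ and $y^2\uparrow\Delta$ completes the proof. ∎

## 7 Conclusion

The findings can be summarised as follows.

* When gradient noise dominates, sampling a strongly log-concave density takes $\Theta\big(\frac{\sigma^2}\alpha\log\frac d\delta\big)$ stochastic gradients. The leading cost depends on the noise only through its largest directional variance.
* An all-orders version of the mSGLD, with occasional rejections, attains the cost of the ideal Langevin diffusion. On a sufficiently large class of targets, no algorithm is more than nine times cheaper.
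* The Gaussian toy model is exceptional because its partition function has no zeros. For every other log-concave prior, the nearest zero determines the optimal cost, including its constant.

Three limitations remain. We have not identified the optimal constant for the whole class $\mathcal F$. The additive term in (6) is not optimised, and [8] gives a better bound when the noise is small. Finally, the lower bounds concern fresh noise at every query, and their dependence on $\delta$ concerns fixed budgets. They do not apply to methods that exploit a finite data set through full passes or control variates.

## Appendix: Construction of the Random Weights

*Proof of Lemma 5.1.* We mix three kinds of finite measures for $(w,\beta)$. For each, we record the ratio of the density of $w+\sqrt{b-\beta}\,\xi$ to $\gamma_b$ at the point $bs$. The ratio we want is $1+s$.

1. The point $(0,0)$ has ratio $1$.

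2. The point $(1,1)$ has ratio
$$G(s)=(1-1/b)^{-1/2}\exp\frac{s-s^2/2-1/(2b)}{1-1/b}.$$

3. For $\omega^2\le b/2$ and a phase $\varphi$, let $\beta=\omega^2$ and $w=\omega\zeta$, where $\zeta$ has the unnormalised density $(1+\cos(\zeta+\varphi))\gamma_1(\zeta)$. If $\zeta$ were standard Gaussian, its conditional law given $w+\sqrt{b-\beta}\,\xi=bs$ would be $\mathcal N(\omega s,1-\omega^2/b)$. The ratio is therefore
$$1+e^{-(1-\omega^2/b)/2}\cos(\omega s+\varphi).$$

Let $\rho$ be a small absolute multiple of $\varepsilon$. Put $p=\rho^{5/2}$, $b=1800q^2/\rho^3$ and
$$E(s)=1+s-(1-p)G(s)-p .$$
Since $e^{s-s^2/2}=1+s+O(s^3)$, we have $|E|\le C\rho^3$ on the complex disc $|s|\le4\rho$.

Take a fixed smooth function with values in $[0,1]$ that equals one on $[-\frac32,\frac32]$ and vanishes outside $[-\frac52,\frac52]$. Convolve it $q$ times with the uniform density on $[-\frac1{2q},\frac1{2q}]$; this is the classical cutoff of Ehrenpreis. The result $\chi$ equals one on $[-1,1]$ and is supported in $[-3,3]$. It satisfies $|\chi^{(j)}|\le C$ for $j\le4$, and $|\chi^{(j)}|\le(2q)^j$ for $j\le q$.

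By Cauchy's estimates, $\Psi(x)=\chi(x)E(\rho x)$ satisfies $|\Psi|+|\Psi^{(4)}|\le C\rho^3$ and $|\Psi^{(q)}|\le C\rho^3(3q)^q$. Write its Fourier series on $[-\pi,\pi]$ as $\sum_{j\ge0}c_j\cos(jx+\varphi_j)$, with $c_j\ge0$. Then
$$\sum_j(1+j^2)c_j\le C\rho^3,\qquad\sum_{j>30q}c_j\le Ce^{-q}.$$

For $0\le j\le30q$, put $\omega_j=j/\rho$ and $a_j=c_je^{(1-\omega_j^2/b)/2}$. We have $\omega_j^2\le b/2$ and $\sum a_j\le C\rho^3\le p$. Give weight $1-p$ to the point $(1,1)$, weight $a_j$ to the measure with parameters $(\omega_j,\varphi_j)$, and weight $p-\sum a_j$ to the point $(0,0)$. This mixture has ratio
$$(1-p)G(s)+p+\sum_{j\le30q}c_j\cos(js/\rho+\varphi_j),$$
which equals $1+s+O(e^{-q})$ for $|s|\le\rho$.

The ratio is everywhere at most $G(s)+2p$. By Gaussian tail bounds, the region $|s|>\rho$ therefore has mass $O(e^{-q})$, both for the mixture and for $|\gamma_b-\gamma_b'|$. So the $L^1$ error is $O(e^{-q})$.

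The total mass of the mixture is $1+O(e^{-q})$, and it is at least $1-p$. Normalising it preserves the error bound and gives
$$\mathbb E\beta\le\frac{1+2\sum_ja_j\omega_j^2}{1-p}\le1+C\rho\le1+\varepsilon .\qquad∎$$
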